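# Monte-Carlo Planning: Near-Tight Bounds for Return-Only and for Oblivious Monotone Backups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo planners pass information up the search tree either as sampled returns (MC-backups) or as value estimates (DP-backups). We bound the best worst-case cost of two classes of planners that abstract these styles. *Return-only* planners may sample adaptively and compute arbitrarily, but a node learns only the returns of fresh rollouts, ignores state names, and keeps nothing between visits. *Oblivious monotone* planners choose their samples without looking at the rewards, and may then use any backup that is nondecreasing in the observed rewards. Consider horizon $H$, $K$ actions, unrestricted state branching, total reward in $[0,1]$, and expected simple regret $\varepsilon\le 1/50$. If $K\ge H$, and $K$ and $1/\varepsilon$ are polynomial in $H$, the optimal number of simulator calls is $(K/\varepsilon^2)^H$ for the first class and $(KH/\varepsilon^2)^H$ for the second, up to factors $(\log H)^{O(H)}$. For fixed state branching $B\ge2$, fixed $K\ge2$ and fixed $\varepsilon$, the second class needs $(BK)^{H-o(H)}$ calls, so none of its members improves the exponential base of plain DP. Neither class dominates the other on all instances. In discounted MDPs, neither attains the polynomial cost known for multilevel methods.

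## 1 INTRODUCTION

In online planning for a Markov decision process (MDP), an agent uses a simulator to choose an action at its current state $s_0$. The choice is judged by its simple regret, the loss from taking that action and behaving optimally afterwards. With $K$ actions per state, $B$ outcomes per action and horizon $H$, the lookahead tree has $(BK)^H$ leaves. Even deterministic problems require order $K^H$ simulator calls [15]. How much more a planner pays depends on how it backs up what it has sampled.

Two styles of backup are in use. MC-backups estimate an action by the returns of rollouts that start with it, as in rollout algorithms [20], nested search [6] and BRUE [11]. DP-backups apply Bellman's recursion to the sampled tree, as in sparse sampling [15], MaxUCT [16] and MaxBRUE [10]. The same pair appears in option pricing as the low and high estimators of Broadie and Glasserman [5].

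Feldman and Domshlak [9] asked which style to prefer. They observed that DP must control overestimation throughout the tree, whereas a sampled return never overestimates in expectation. In their experiments MC won once the branching was large. Their worst-case bounds did not show this advantage, and they argued for it informally.

Other analyses also concern particular estimators. Sparse sampling and its relatives pay a power of $1/\varepsilon$ for each level of the tree [15, 18, 17], although adaptive variants can do better on favorable instances [12]. Multilevel methods avoid this cost by subtracting coarse value estimates from fine ones [2, 19, 3]. These results do not say whether a better designed MC-backup or DP-backup could do the same, or which style is stronger at its best.

We answer these questions for two broad classes of planners, defined by how they use information. For each class we prove a lower bound and give a planner that nearly meets it. In the regime where both pairs of bounds are tight, the MC class is cheaper by a factor of about $H$ *per level*. The lower bound for the DP class turns the observation of [9] into an obstruction. We show that on any small sample fixed in advance, the noise of a bad subtree contains a policy that looks as good as a planted, truly better one.

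## 2 BACKGROUND

Every state has $K$ actions, and every action has at most $B$ outcomes. We write $B=\infty$ when no bound is imposed. Rewards $R(s,a,s')$ are nonnegative and sum to at most $1$ along every trajectory. The *height* of a state is its number of steps-to-go. A simulator call at $s_0$, or at a state reached earlier, returns an outcome of the chosen action and its reward.

A planner is *$\varepsilon$-accurate* on an MDP if its recommendation $\hat a$ satisfies
$$\mathbb E\,[V^*(s_0)-Q^*(s_0,\hat a)]\le\varepsilon .$$
Its *cost* on a family of MDPs is its worst-case expected number of calls. Throughout, $B,K,H\ge2$, $0<\varepsilon\le1/50$, and
$$\lambda=\ln(KH/\varepsilon),\qquad \Lambda=\ln(BKH/\varepsilon).$$
The letter $C$ denotes absolute constants, which may differ between occurrences.

**Return-only planners.** An *MC-policy* of height $0$ does nothing. An MC-policy of height $h\ge1$ is a randomized procedure that is started at a state $s$ and makes an almost surely finite sequence of *probes*.

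A probe is a pair $(a,\pi')$ of an action and an MC-policy of height $h-1$. It is executed by calling the simulator at $(s,a)$ and running $\pi'$ afresh from the outcome. The procedure is told only the return, that is, the total reward of this trajectory. After its probes, it chooses a final pair $(a,\pi')$, which continues its own trajectory. All choices may depend arbitrarily on its coins and on the returns seen so far, but not on the name of $s$.

A *return-only planner* is an MC-policy of height $H$ that recommends its final action instead of executing it. Flat Monte-Carlo and iterated rollouts over the uniform policy are examples. The class models MC-backups when outcomes are too numerous to recur. It does not cover the reuse of statistics at recurring states, on which BRUE relies when $B$ is small.

**Oblivious monotone planners.** A planner is *oblivious* if it chooses its calls and its stopping time without looking at the rewards. The *skeleton* of a run consists of the exploration coins, the calls and their outcome states.

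An oblivious planner is *monotone* if the following holds on tree-structured MDPs. For every skeleton and every root action $a$, the probability of recommending $a$ is nondecreasing in the rewards observed below $a$.

Sparse sampling and MaxBRUE are oblivious and monotone. They remain so if the maximum is replaced by an average, a power mean or a log-sum-exp, or if count-based bonuses or penalties are added. The definition allows any tree shape, and the backup need not be local. MC-backups need not be monotone: good news about a poor action can divert later rollouts to it and lower the estimates above.

Some restriction on exploration is needed to isolate the backup. Otherwise a planner could find the answer by any method and encode it in the skeleton.

We write $N_{\rm MC}$ for the least cost of a return-only planner that is $\varepsilon$-accurate on all MDPs with parameters $K,H$. We write $N_{\rm DP}(B)$ for the least cost of an oblivious monotone planner that is $\varepsilon$-accurate on all MDPs with parameters $B,K,H$.

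## 3 WORST-CASE COSTS VS. EASY INSTANCES

We state and discuss the results here, and prove them in Sections 4–6.

**Theorem 1 (return-only planners).**

(a) *We have $N_{\rm MC}\le (CK\lambda^4/\varepsilon^2)^H$. The recommendation of this planner can also be computed, within the same bound, from obliviously chosen calls.*

(b) *Let $g=4\varepsilon(1-1/K)^{1-H}$. If $g\le1/4$, then $N_{\rm MC}\ge\frac1{16}\big(K/(3g^2)\big)^H$. In particular, if $K\ge H$, then*
$$N_{\rm MC}\ \ge\ \tfrac1{16}\Big(\frac{K}{400\,\varepsilon^2}\Big)^H .$$

**Theorem 2 (oblivious monotone planners).**

(a) *With $m=\lceil H\ln K/\varepsilon^2\rceil$, sparse sampling gives $N_{\rm DP}(B)\le 2Km\,(K\min\{B,m\})^{H-1}$.*

(b) *For finite $B$,*
$$N_{\rm DP}(B)\ \ge\ \tfrac1{200}\,B^HK^{H-1}\exp\!\big(-C\varepsilon\,\Lambda^{5/2}\sqrt{BH}\big).$$

**The branching factors.** For fixed $B,K,\varepsilon$, Theorem 2 gives $N_{\rm DP}(B)=(BK)^{H-o(H)}$. Thus the base $BK$ in the bound for MaxBRUE [9] is forced by obliviousness and monotonicity alone. For large $B$ we obtain the following comparison.

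**Corollary 3.** *Let $w=\min\{B,\lfloor H/(C\varepsilon^2\lambda^5)\rfloor\}$ for a suitable $C$. If $w\ge2$, then $N_{\rm DP}(B)\ge (wK/e)^H/(200K)$. Consequently, as $H\to\infty$ with $H\le K\le H^{O(1)}$ and $1/\varepsilon\le H^{O(1)}$,*
$$N_{\rm MC}=\Big(\frac{K}{\varepsilon^2}\Big)^{H}(\ln H)^{\pm O(H)},\qquad N_{\rm DP}(\infty)=\Big(\frac{KH}{\varepsilon^2}\Big)^{H}(\ln H)^{\pm O(H)} .$$

For any $K$, the MC class is therefore cheaper in the worst case once $B\ge C\lambda^4/\varepsilon^2$ and $H\ge C\lambda^9$. The planner of Theorem 1(a) can be run obliviously, so adaptive exploration does not explain this advantage. The direction agrees with the experiments of [9], although our constants are too large to predict them.

**Particular instances.** The hard instances of each class are much easier for the other class.

**Theorem 4.**

(a) *For $\varepsilon=1/(C(BKH)^2)$, there is a family of MDPs with parameters $B,K,H$ on which a return-only planner is $\varepsilon$-accurate at cost polynomial in $B,K,H$. Every oblivious monotone planner that is $\varepsilon$-accurate on this family has cost $\Omega(B^HK^{H-1})$.*

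(b) *For $K\ge H$, there is a family on which sparse sampling is $\varepsilon$-accurate at cost $(CKH\ln K)^H/\varepsilon^2$, even without merging repeated outcomes. Every return-only planner that is $\varepsilon$-accurate on this family has cost at least $\frac1{16}(K/(400\varepsilon^2))^H$.*

In (a), rewards are paid at the last step, and averages of random rollouts identify the optimal action at every state below the root. In (b), the optimal values vary little between outcomes, while individual returns are very noisy.

**Discounting.** Fix $K$, a discount factor $\gamma\in(0,1)$, and per-step rewards in $[0,1]$. Beck et al. [2, Theorem 1.1] estimate the optimal action values at a state to root mean square error $\varepsilon$, at a cost polynomial in $1/\varepsilon$ and independent of the state space. Neither of our classes can match this.

**Corollary 5.** *Fix $K\ge2$ and $\gamma\in(0,1)$, and let $B=\infty$. Every return-only planner, and every oblivious monotone planner, that is $\varepsilon$-accurate on all $\gamma$-discounted MDPs has cost $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$. This holds already for MDPs that terminate within $O(\log(1/\varepsilon))$ steps.*

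**Scope.** Theorem 2(b) does not cover reward-dependent exploration, such as that of MaxUCT. For fixed $K$ and $\varepsilon$ and growing $H$, Theorem 1(b) does not apply, and we leave the exact value of $N_{\rm MC}$ in that regime open.

## 4 THE PRICE OF RETURNS

### 4.1 Proof of Theorem 1(a)

The planner uses $H$ generations of policies. Each generation plays a softmax of the summed action values of all generations so far. Old generations are exponentially cheaper to simulate, so they can be sampled heavily. The newest generation needs only about $1/\varepsilon^2$ rollouts per action.

The regret analysis combines per-state experts [8], the be-the-leader argument [14] and the performance difference identity [13]. The sampler combines the Poisson estimator [4] with rejection, in the spirit of the Bernoulli race [7].

**The policies.** Put
$$\eta=\frac{2\ln K}{\varepsilon},\qquad p=\lceil\log_2(10H/\varepsilon)\rceil,\qquad m_k=8p\,\eta^2k^2 .$$
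We define randomized Markov policies $\pi_1,\dots,\pi_H$ by induction on the height. Let $Q_j$ and $V_j$ be the value functions of $\pi_j$.

Consider $\pi_j$ at a state $s$. For an action $a$ and each $k\le j$, draw $N_k\sim{\rm Poisson}(m_k)$ and make $N_k$ probes $(a,\pi_{j+1-k})$. Denote their returns by $G_{k,i}$, and set
$$W_a=\prod_{k=1}^{j}\prod_{i=1}^{N_k}\Big(1+\frac{\eta\,G_{k,i}}{m_k}\Big).$$

A *trial* computes $W_a$ for all $a$, their sum $W$, and an independent copy $\bar W$ of $W$. It outputs $a$ with probability $W_a/\max\{4\bar W,W\}$, and fails with the remaining probability.

The policy runs $8p$ trials and takes the first output, or a uniform action if all trials fail. It then continues with $\pi_j$. The planner draws $j$ uniformly from $\{1,\dots,H\}$ and recommends the action that $\pi_j$ takes at $s_0$.

**Lemma 6.** *Let $I_a=\eta\sum_{i\le j}Q_i(s,a)$ and $\tilde\pi_j(a\mid s)\propto e^{I_a}$. The total variation distance between $\pi_j(\cdot\mid s)$ and $\tilde\pi_j(\cdot\mid s)$ is at most $\varepsilon/(2H)$.*

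*Proof.* For real $q$, the Poisson generating function gives
$$\mathbb E\,W_a^q=\exp\Big(\sum_k m_k\,\mathbb E\big[(1+\eta G_{k,1}/m_k)^q-1\big]\Big).$$
In particular, $\mathbb EW_a=e^{I_a}$. For $q=\pm p$ and $0\le x\le1/p$ we have $(1+x)^q\le1+qx+p^2x^2$. Since $\sum_k\eta^2/m_k\le1/(4p)$, it follows that
$$\mathbb E\,(W_ae^{-I_a})^{\pm p}\le e^{p/4}.$$
By convexity, the same two bounds hold for $W/\mathbb EW$, which is a convex combination of the variables $W_ae^{-I_a}$.

Let $P_a$ be the probability that a trial outputs $a$. Then
$$P_a\le\mathbb E\Big[\frac{W_a}{4\bar W}\Big]=\kappa\,\tilde\pi_j(a\mid s),\qquad \kappa:=\mathbb EW\cdot\mathbb E\Big[\frac1{4\bar W}\Big]\ge\frac14 .$$
Moreover,
$$\kappa-\sum_aP_a=\mathbb E\Big(\frac{W}{4\bar W}-1\Big)_+\le\mathbb E\Big(\frac{W}{4\bar W}\Big)^p\le4^{-p}e^{p/2}\le2^{-p}.$$
So a trial succeeds with probability at least $1/8$. Given success, its output is within $2^{-p}/\kappa\le4\cdot2^{-p}$ of $\tilde\pi_j$. All trials fail with probability at most $(7/8)^{8p}\le2^{-p}$. Finally, $5\cdot2^{-p}\le\varepsilon/(2H)$. ∎

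**Accuracy.** Fix $s$ and let
$$\Phi_j=\frac1\eta\ln\Big(\frac1K\sum_a\exp\Big(\eta\sum_{i\le j}Q_i(s,a)\Big)\Big),\qquad\Phi_0=0 .$$
Convexity of log-sum-exp and Lemma 6 give
$$\Phi_j-\Phi_{j-1}\le\sum_a\tilde\pi_j(a\mid s)\,Q_j(s,a)\le V_j(s)+\frac{\varepsilon}{2H}.$$
Also $\Phi_H\ge\sum_jQ_j(s,a)-\varepsilon/2$ for every $a$. Hence
$$\frac1H\sum_{j=1}^H\big(Q_j(s,a)-V_j(s)\big)\le\frac\varepsilon H .$$
Along the trajectory $(s_t,a_t)$ of an optimal policy, telescoping gives
$$V^*(s_0)-V_j(s_0)=\mathbb E\sum_{t=0}^{H-1}\big(Q_j(s_t,a_t)-V_j(s_t)\big).$$
The average of the left side over $j$ is therefore at most $\varepsilon$. Since $Q^*\ge Q_j$, the planner is $\varepsilon$-accurate.

**Cost.** The probes are chosen independently of the rewards. To make the whole computation oblivious, execute the final pair for all $K$ actions and keep only the return of the chosen one.

For either version, let $f(j,h)$ be one plus the worst-case expected number of calls of $\pi_j$ from height $h$. Then $f(j,0)=1$ and
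$$f(j,h)\le1+Kf(j,h-1)+16pK\sum_{k=1}^{j}m_k\,f(j+1-k,h-1).$$
Since $\sum_kk^22^{1-k}=12$, induction gives $f(j,h)\le2^j(1600Kp^2\eta^2)^h$. Taking $j\le H$ and $h=H$ proves the bound. ∎

### 4.2 Proof of Theorem 1(b)

**The instances.** We define two laws $\mathcal L_h$ and $\mathcal N_h$ on the states of height $h$.

At height $0$ there are two states, *win* and *lose*. Entering *win* pays $1$, and there are no other rewards. The probability of *win* is $\frac12+g$ under $\mathcal L_0$ and $\frac12$ under $\mathcal N_0$.

At height $h\ge1$ there are states $x_h^0,x_h^1,\dots,x_h^K$:

- At a *lock* $x_h^i$ with $i\ge1$, action $i$ has outcome law $\mathcal L_{h-1}$, and the other actions have outcome law $\mathcal N_{h-1}$.
- At the *neutral* state $x_h^0$, every action has outcome law $\frac1K\mathcal L_{h-1}+(1-\frac1K)\mathcal N_{h-1}$.

The law $\mathcal L_h$ is uniform on the locks, and $\mathcal N_h$ is concentrated on $x_h^0$. The initial state is any one of the $x_H^i$, $0\le i\le K$.

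By induction, the optimal winning probabilities under $\mathcal L_h$ and $\mathcal N_h$ differ by $g(1-1/K)^h$. So at a lock of height $H$, every wrong action has regret $4\varepsilon$.

**Information per call.** Let $\pi$ be an MC-policy of height $h$. Let $J(\pi,\cdot)\in[\frac12,\frac12+g]$ be its winning probability under a given initial law, and put
$$d(\pi)=J(\pi,\mathcal L_h)-J(\pi,\mathcal N_h).$$
Let $n(\pi)$ be one plus its expected number of calls under $\mathcal N_h$. We prove by induction that
$$d(\pi)^2\le e_h\,n(\pi),\qquad e_h=g^2(3g^2/K)^h. \tag{1}$$
For $h=0$ this is an equality.

For $h\ge1$, let $P_i$ be the law of the transcript of $\pi$ at $x_h^i$. The transcript consists of its coins, its probes, their returns and its final pair. Let $u(\pi)<n(\pi)$ be the expected number of calls spent on probes at $x_h^0$. We may assume it is finite. We average over the hidden action, as in the bandit lower bound of [1].

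A probe $(a,\pi')$ returns a Bernoulli variable. Its mean is $J(\pi',\mathcal N_{h-1})+d(\pi')/K$ under $P_0$, and $J(\pi',\mathcal N_{h-1})+\mathbf 1\{a=i\}\,d(\pi')$ under $P_i$. For means in $[\frac12,\frac34]$, the Kullback–Leibler divergence is at most $\frac{16}3$ times their squared difference. The chain rule therefore gives
$$\frac1K\sum_{i=1}^K{\rm KL}(P_0\|P_i)\le\frac{16}{3K}\Big(1-\frac1K\Big)\,\mathbb E_0\sum_{\text{probes}}d(\pi')^2 .$$

At $x_h^0$, a probe uses at least $(1-\frac1K)\,n(\pi')$ calls in expectation. By the induction hypothesis, the right side is thus at most $\frac{16}{3K}e_{h-1}u(\pi)$. Let $\tau=\frac1K\sum_{i\ge1}{\rm TV}(P_0,P_i)$. The inequalities of Pinsker and Jensen give
$$\tau^2\le\frac3K\,e_{h-1}\,u(\pi). \tag{2}$$

For the final pair $(a,\pi')$, set $F_i=J(\pi',\mathcal N_{h-1})+\mathbf 1\{a=i\}\,d(\pi')$. This lies in $[\frac12,\frac12+g]$. By the choice of the neutral state,
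$$J(\pi,\mathcal L_h)=\frac1K\sum_{i\ge1}\mathbb E_iF_i,\qquad J(\pi,\mathcal N_h)=\frac1K\sum_{i\ge1}\mathbb E_0F_i .$$
Hence $|d(\pi)|\le g\tau$, and (2) yields (1).

**The root.** An $\varepsilon$-accurate planner recommends $i$ with probability at least $3/4$ under $P_i$. Under $P_0$, the average over $i$ of this probability is $1/K\le1/2$. Thus $\tau\ge1/4$, and (2) with $h=H$ gives
$$u(\pi)\ge\tfrac1{16}\big(K/(3g^2)\big)^H.$$
If $K\ge H$, then $g\le4e\varepsilon\le1/4$ and $3g^2\le400\varepsilon^2$. ∎

## 5 THE PRICE OF MONOTONICITY

### 5.1 Proof of Theorem 2(a)

We prove a slightly more general bound, which also serves for Theorem 4. Let $G$ be the reward of the first $H-1$ steps plus the optimal value of the state then reached. Suppose that $G$ always lies in a fixed interval of length $g\le1$. This always holds with $g=1$.

Sample each action $m=\lceil g^2H\ln K/\varepsilon^2\rceil$ times, except at height $1$, where we use $m_1=\lceil m/g^2\rceil$ samples. Evaluate each distinct outcome of an action once, recursively and independently. Let $\widehat Q$ be the resulting sample average and $\widehat V=\max_a\widehat Q$. Recommend a maximizer of $\widehat Q(s_0,\cdot)$, with a fixed tie-breaking order.

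This planner is oblivious and monotone. It makes at most $2Km_1(K\min\{B,m\})^{H-1}$ calls.

Put $\theta=2\varepsilon/g^2$ and $\beta=\theta m$. Define $U(s)=V^*(s)$ at height $1$, and at greater heights
$$U(s,a)=\theta^{-1}\ln\mathbb E\,e^{\theta(R(s,a,s')+U(s'))},\qquad U(s)=\max_aU(s,a).$$
We claim that at height $h$,
$$\mathbb E\,e^{\beta\widehat V(s)}\le K^he^{\beta(U(s)+\varepsilon/4)}. \tag{3}$$
For $h=1$ this follows from Hoeffding's lemma, because $\beta/(8m_1)\le\varepsilon/4$.

For $h>1$, condition on the $m$ sampled outcomes of $a$. An outcome seen $k\le m$ times enters $\beta\widehat Q(s,a)$ with coefficient $\theta k\le\beta$. Apply Jensen's inequality and (3) to each outcome, and then average over the $m$ independent draws. This gives
$$\mathbb E\,e^{\beta\widehat Q(s,a)}\le K^{h-1}e^{\beta(U(s,a)+\varepsilon/4)} .$$
Summing over $a$ proves (3).

The quantity $U(s_0,a)$ is the maximum of $\theta^{-1}\ln\mathbb Ee^{\theta G}$ over policies that start with $a$. By Hoeffding's lemma, $U(s_0,a)\le Q^*(s_0,a)+\varepsilon/4$. Therefore
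$$\mathbb E\max_a\big(\widehat Q(s_0,a)-Q^*(s_0,a)\big)\le\frac{H\ln K}\beta+\frac\varepsilon2\le\varepsilon .$$
Also $\mathbb E\,\widehat V(s_0)\ge V^*(s_0)$, by Jensen's inequality and induction. Together these bound the expected simple regret by $\varepsilon$. The proof is unchanged if repeated outcomes are evaluated separately. ∎

### 5.2 Proof of Theorem 2(b)

We construct two random MDPs with the same transitions. Action $1$ is optimal in the first and suboptimal in the second. We then couple them so that, on a given small set of leaves, the second looks at least as good as the first.

**The instances.** Let $r$ be either $1/(6\sqrt{H\Lambda})$ or $1/(8H)$, and put
$$\sigma=\frac r{6\sqrt\Lambda},\qquad c=\frac r{70\Lambda^2\sqrt B}.$$
Let $\mathcal Z=\{z\in\mathbb R^B:\sum_iz_i=0\}$. Let $\mu$ be the Gaussian law on $\mathcal Z$ with density proportional to $e^{-\|z\|_2^2/(2\sigma^2)}$. For $\xi\sim\mu$,
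$$\mathbb P(\|\xi\|_\infty>r/2)\le2Be^{-4\Lambda}. \tag{4}$$
Let $T(z)=z\min\{1,r/\|z\|_\infty\}$. This radial projection maps $\mathcal Z$ into itself and is $2$-Lipschitz in $\|\cdot\|_\infty$.

Every root action other than $1$ pays $1/2$ at the last step. Action $1$ has $B$ equiprobable outcomes. Each is the root of a complete tree of height $H-1$, with $K$ actions per state and $B$ equiprobable outcomes per action. There are $D=B^HK^{H-1}$ leaves below action $1$.

Each transition below action $1$, including the first, carries a hidden *increment*. The only reward is paid on entering a leaf. It equals a base value $b$ plus the increments on the path, clipped to $[0,1]$.

- In the *planted* instance, $b=\frac12+4\varepsilon$. Each state $s$ independently draws a uniform action $A_s$ and a vector $\xi_s\sim\mu$. The outcomes of $A_s$ have increments $T(\xi_s)$, and the outcomes of all other actions have increment $-2r$. At the root we set $A_{s_0}=1$.
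- In the *null* instance, $b=\frac12-4\varepsilon$. The outcomes of each pair $(s,a)$ have increments $T(\xi'_{s,a})$, for independent $\xi'_{s,a}\sim\mu$.

Write $x$ and $y$ for the vectors of leaf rewards in the planted and null instances.

**Lemma 7.** *In every realization of either instance, $|Q^*(s_0,1)-b|\le\varepsilon/4$.*

*Proof.* Replace the increments $-2r$ by $0$. This lowers no reward, and it does not affect the policy that follows the actions $A_s$. Under any policy, the increments now form a martingale difference sequence bounded by $r$.

If $r=1/(8H)$, clipping never occurs. Otherwise, since $b\in[\frac14,\frac34]$, Azuma's inequality bounds the expected effect of clipping at either end by
$$\int_{1/4}^\infty e^{-18\Lambda t^2}\,dt\le e^{-\Lambda}\le\varepsilon/4. \qquad ∎$$

The next lemma shifts the noise of one action in a prescribed direction, solely by choosing which action to call planted.

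**Lemma 8.** *Let $\Delta_1,\dots,\Delta_K\in\mathcal Z$ satisfy $\|\Delta_a\|_2^2\le\sigma^2/(512\Lambda)$. There are random variables $A$, $\xi$, $J\in\{0,1\}$ and $\xi'_1,\dots,\xi'_K$ such that:*

1. *$A$ is uniform on the actions, and $\xi\sim\mu$ is independent of $A$;*
2. *$\xi'_1,\dots,\xi'_K$ are independent with law $\mu$;*
3. *$\xi'_A=\xi+J\Delta_A$, and $\mathbb P(J=0\mid A)\le2e^{-4\Lambda}$.*

*Proof.* Let $\psi(t)$ equal $1$ for $|t|\le\frac18$ and $0$ for $|t|\ge\frac14$, and be linear in between. Fix $a$, and put
$$t(z)=\langle z,\Delta_a\rangle/\sigma^2,\qquad v=\|\Delta_a\|_2^2/\sigma^2 .$$
Draw $\xi\sim\mu$, and then let $J=1$ with probability $\psi(t(\xi))$. Since $t(\xi)$ is a centered Gaussian of variance $v$,
$$\mathbb P(J=0)\le2e^{-1/(128v)}\le2e^{-4\Lambda}.$$
The law $\nu_a$ of $\xi+J\Delta_a$ has density $1+h_a$ with respect to $\mu$, where
$$h_a(z)=\psi(t(z)-v)\,e^{t(z)-v/2}-\psi(t(z)).$$
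The function $\psi$ is $8$-Lipschitz, so $|h_a|\le e^{1/4+v/2}-1+8v\le\frac12$. Also $\int h_a\,d\mu=0$.

Now draw $\xi'_1,\dots,\xi'_K$ independently from $\mu$. Choose $A=a$ with probability
$$\tfrac1K\big(1+h_a(\xi'_a)-h_{a+1}(\xi'_{a+1})\big),$$
with indices taken cyclically. These numbers are nonnegative and sum to $1$. Integrating out all vectors except $\xi'_a$ gives
$$\mathbb P(A=a,\ \xi'_a\in dz)=\tfrac1K\,\nu_a(dz).$$
So $A$ is uniform, and $\xi'_a$ has law $\nu_a$ given $A=a$. Finally, given $A=a$ and $\xi'_a$, draw $(\xi,J)$ from its conditional law in the first paragraph, given $\xi+J\Delta_a=\xi'_a$. ∎

**Lemma 9.** *For every set $S$ of leaves, the two instances can be coupled so that*
$$\mathbb P(x_\ell\le y_\ell\text{ for all }\ell\in S)\ \ge\ \tfrac{15}{16}-e^{3+8\varepsilon/c}\,|S|/D .$$

*Proof.* We build the coupling from the leaves upward. For a leaf $\ell$ below $s$, let $X(s,\ell)$ and $Y(s,\ell)$ be the sums of increments from $s$ to $\ell$ in the planted and null instances. Define
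$$M(s)=\max_{\ell\in S\text{ below }s}e^{(X(s,\ell)-Y(s,\ell))/c},$$
where an empty maximum is $0$. At a leaf, $M(\ell)=\mathbf 1\{\ell\in S\}$.

*Choosing the shifts.* Suppose that everything below $s$ has been drawn. For an action $a$, let $M_{a,1},\dots,M_{a,B}$ be the values of $M$ at its outcomes, and let $\bar M_a$ be their average. If $\bar M_a=0$, put $\Delta_a=0$. Otherwise put
$$u_i=\ln\Big(\frac1H+\frac{M_{a,i}}{\bar M_a}\Big),\qquad\Delta_{a,i}=c\,(u_i-\bar u),$$
where $\bar u$ is the average of the $u_i$.

The $u_i$ lie in an interval of length $\ln(1+BH)\le\Lambda$. Hence
$$\|\Delta_a\|_\infty\le c\Lambda\le r/2,\qquad\|\Delta_a\|_2^2\le c^2B\Lambda^2/4\le\sigma^2/(512\Lambda).$$
The inequality of arithmetic and geometric means gives $e^{\bar u}\le1+1/H$, and therefore
$$M_{a,i}\,e^{-\Delta_{a,i}/c}\le(1+1/H)\,\bar M_a\quad\text{for all }i. \tag{5}$$

*States other than the root.* Draw $(A_s,\xi_s)$ and $(\xi'_{s,a})_a$ by Lemma 8. Write $A=A_s$. We bound the contribution of each action to $M(s)$.

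- If $J=1$ and $\|\xi_s\|_\infty\le r/2$, then $T$ changes neither $\xi_s$ nor $\xi'_{s,A}$. By (5), action $A$ contributes at most $(1+1/H)\bar M_A$.
- Otherwise, the two increment vectors of $A$ differ by at most $2c\Lambda$ in each coordinate, so $A$ contributes at most $Be^{2\Lambda}\bar M_A$. Given $A$, this case has probability at most $3Be^{-4\Lambda}$, by Lemma 8 and (4). It adds at most $\bar M_A/H$ in expectation.
- For $a\ne A$, the planted increments are at least $r$ below the null increments. So $a$ contributes at most $e^{-r/c}B\bar M_a\le\bar M_a/(KH)$.

Since $A$ is uniform, these bounds give
$$\mathbb E\,[M(s)\mid\text{all earlier draws}]\le\Big(1+\frac3H\Big)\frac1{BK}\sum_{a,i}M_{a,i}. \tag{6}$$

*The root.* Only action $1$ is involved. By Pinsker's inequality, $\mu$ and its translate by $\Delta_1$ are within total variation distance $\|\Delta_1\|_2/(2\sigma)<1/50$. So we can draw $\xi_{s_0}$ and $\xi'_{s_0,1}$, each with law $\mu$, such that
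$$\xi'_{s_0,1}=\xi_{s_0}+\Delta_1\quad\text{and}\quad\|\xi_{s_0}\|_\infty\le r/2$$
hold with probability at least $15/16$. On this event, (5) gives $M(s_0)\le(1+1/H)\bar M_1$.

At every state, the conditional law of the planted variables, given all earlier draws, is the prescribed one. The same holds for the null variables. Thus each instance has its correct law, whatever $S$ is.

Iterating (6) gives $\mathbb E[(1+1/H)\bar M_1]\le e^3|S|/D$. If $M(s_0)\le e^{-8\varepsilon/c}$, then $X(s_0,\ell)-Y(s_0,\ell)\le-8\varepsilon$ for all $\ell\in S$. This cancels the difference between the base values, so $x_\ell\le y_\ell$ on $S$. Markov's inequality completes the proof. ∎

**Conclusion.** Consider an oblivious monotone planner whose cost on these instances is less than $De^{-8\varepsilon/c}/200$. Its skeleton has the same law on all of them. Let $S$ be the set of leaves that it reaches below action $1$. Then $\mathbb E|S|$ is at most the cost.

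Apply Lemma 9 conditionally on the skeleton. With probability at least $3/4$, we have $x\le y$ on $S$. Let $\rho_x$ and $\rho_y$ be the overall probabilities of recommending action $1$ in the planted and null instances. Monotonicity gives $\rho_y\ge\rho_x-1/4$.

By Lemma 7, a wrong recommendation has regret at least $15\varepsilon/4$. The two expected regrets therefore sum to at least
$$\tfrac{15}4\varepsilon\,(1-\rho_x+\rho_y)>2\varepsilon ,$$
and the planner fails to be $\varepsilon$-accurate on some realization. So every oblivious monotone planner that is $\varepsilon$-accurate on these instances has cost at least
$$\tfrac1{200}\,B^HK^{H-1}\exp\!\big(-560\,\varepsilon\Lambda^2\sqrt B/r\big). \tag{7}$$
Taking $r=1/(6\sqrt{H\Lambda})$ proves Theorem 2(b). ∎

## 6 COMPARING THE TWO CLASSES

**Proof of Corollary 3.** Apply Theorem 2(b) with $w$ in place of $B$. Since $w\le H/\varepsilon^2$, we have $\ln(wKH/\varepsilon)\le3\lambda$. For a large enough constant in the definition of $w$, the exponential factor is then at least $e^{-H}$. In the stated asymptotic regime $\lambda=O(\ln H)$, and the remaining bounds come from Theorems 1 and 2(a). ∎

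**Proof of Theorem 4.** For (a), take all realizations of the two instances of Section 5.2 with $r=1/(8H)$. For $\varepsilon=1/(C(BKH)^2)$ with $C$ large enough, the exponential factor in (7) is at least $1/e$. This proves the lower bound.

With this $r$, no reward is clipped. In the null instance, every action below the root is optimal. In the planted instance, $A_s$ is optimal. Under uniformly random continuation, its expected return exceeds that of every other action by exactly $2r=1/(4H)$.

Let $\pi$ be the MC-policy that, at each state, probes every action $\lceil32H^2\ln(4KH/\varepsilon)\rceil$ times with uniformly random continuation and takes the best average. By Hoeffding's inequality, it errs with probability at most $\varepsilon/(2H)$ per step. So the mean return of a root probe $(a,\pi)$ lies in $[Q^*(s_0,a)-\varepsilon/2,\ Q^*(s_0,a)]$.

At the root, make $\lceil2\ln K/\varepsilon^2\rceil$ such probes per action and recommend the best average. This selection adds at most $\varepsilon/2$ to the expected regret. The cost is $O(K^2H^4\lambda^2/\varepsilon^2)$.

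For (b), take the instances of Section 4.2, where the lower bound was proved. Their optimal values at height $1$ lie in an interval of length $g$, with $4\varepsilon\le g\le4e\varepsilon$, and no earlier step pays a reward. Section 5.1 therefore applies with $m=O(H\ln K)$ and $m_1=O(H\ln K/\varepsilon^2)$. ∎

**Proof of Corollary 5.** Let $\varepsilon$ be small, and choose
$$H-1=\Big\lfloor\frac{\ln(1/\varepsilon)}{2\ln(2/\gamma)}\Big\rfloor .$$
Both hard families pay rewards only at step $H$. On them, discounted accuracy $\varepsilon$ implies undiscounted accuracy $\varepsilon'=2^{1-H}\sqrt\varepsilon$.

For return-only planners, the argument of Section 4.2 applies to $\varepsilon'$ with $g\le4\sqrt\varepsilon$. For oblivious monotone planners, use the instances behind Corollary 3 with accuracy $\sqrt\varepsilon\ge\varepsilon'$. In both cases the cost is at least $(1/\varepsilon)^{(1-o(1))H}$, and $H=\Theta(\log(1/\varepsilon))$. ∎
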